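\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\HK}{\mathcal{H}_K}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Sharp sparsity limits for nonparametric augmented probability weighting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mean subject to nonresponse can be estimated by combining kernel regression with a sparse logistic response model. He, Mao and Wang gave a central limit theorem for such an estimator when $\log p$ grows more slowly than $n^{1/3}$. In this paper, we determine how large the response model can be. We assume missingness at random, overlap, bounded nondegenerate covariates, a bounded regression function and sub-exponential errors. The response model has $s$ nonzero slopes, with $p\ge\max(n,s^3)$ and $s\log p\le n/\log n$. Under a source condition of order $r\le1/2$, root-$n$ estimation is possible for every bounded kernel if and only if $s\log p=O(n^{\max(1/2,\,2r)})$. The same limit, with $r=\alpha/d$, holds for a regression function of $d$ known covariates with H\"older smoothness $\alpha<d/2$. For that class, with an otherwise unrestricted covariate distribution, we find the minimax rate up to constants on both sides of the limit.
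\end{abstract}

\section{Introduction}

Augmented inverse probability weighting (AIPW) corrects for nonresponse with two fitted functions, a regression function and a response probability \citep{RRZ}. With many covariates, it is natural to fit the first by a kernel method and the second by sparse logistic regression. \citet{HMW} studied this combination. Their central limit theorem uses a source condition of order $r=1$, a bounded number $s$ of active terms in the response model, and a number $p$ of candidate terms with $\log p=o(n^{1/3-2\zeta})$ for some $\zeta>0$. The exponent $1/3$ arises from multiplying a regression error $n^{-1/6}\log n$ by a response model error $(\log p/n)^{1/2}$. We ask what the true trade-off between $r$ and $s\log p$ is, over all estimators.

Several sufficient conditions are available. With cross-fitting, the product of the two $\mathcal L^2$ errors only needs to be $o(n^{-1/2})$ \citep{DML}. At the usual regression rate $n^{-r/(2r+1)}$, this allows $s\log p=o(n^{2r/(2r+1)})$. \citet{WS} essentially allow $s\log p=o(n^{1/2})$ with no regression model. \citet{HW} need no response model when the regression error lies in a Donsker class, which corresponds to the smooth range $r>1/2$. For $r<1/2$, none of these results goes beyond $n^{1/2}$.

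Necessary conditions are known when the two functions have the same type of structure. If both are H\"older smooth in $d$ variables, their average smoothness must be at least $d/4$ \citep{RTLV}. If both are approximately sparse, one of them must be estimable at about the rate $n^{-1/4}$ \citep{BCNZ}; see also \citet{CG}. To our knowledge, the limit has not been determined in the mixed case of \citet{HMW}, where one function is smooth and the other is sparse.

In this paper, we show that, under the assumptions of Section~\ref{sec:theory}, the limit in the mixed case is
\[
s\log p\asymp n^{\max(1/2,\,2r)},\qquad 0<r\le 1/2 .
\]
Here $r$ is either the order of a source condition, with the worst case taken over bounded kernels, or the ratio $\alpha/d<1/2$ of a H\"older class. Smoothness therefore does not move the limit until $r=1/4$, after which the exponent rises linearly. For example, the limit is $n^{2/3}$ when $r=1/3$. At that point, the usual rates for the two functions are only $n^{-1/5}$ and $n^{-1/6}$. Beyond the limit, we determine the minimax rate up to constants for the H\"older class, and up to a factor of at most $(\log n)^r$ under the source condition.

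The main contribution is the lower bound. It shows that a sparse logistic model can imitate a response probability that varies independently over a very large number of cells. This step is a form of soft covering \citep{HV}, proved by the second moment method. We combine it with Chebyshev moment matching \citep{WY}, which \citet{ZBHK} used for treatment effects with discrete covariates. On the side of upper bounds, the term $s\log p/n$ is due to \citet{WS}, and we adapt their construction to our assumptions. The other term relies on undersmoothing with separate folds for the two functions \citep{NR,MBKW} and on a leave-one-out analysis of ridge regression \citep{MR}. Its logarithmic factor is obtained by Chebyshev extrapolation, a classical device for inverse problems \citep{EHN} that is related to the polynomial estimators of \citet{KV}.

Section~\ref{sec:method} defines the estimators, and Section~\ref{sec:theory} states the results. Section~\ref{sec:example} constructs the example behind the lower bound, and Section~\ref{sec:end} concludes. The proofs are in the appendices.

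\section{Method}\label{sec:method}

Let
\[
Y=f^*(X)+\epsilon,\qquad \E(\epsilon\mid X)=0,
\]
where $X\in\mathbb R^p$ has an unknown distribution $\rho$. The response indicator $\delta$ is independent of $Y$ given $X$, and $\pi^*(x)=\Pr(\delta=1\mid X=x)$. We observe $n$ independent copies $(x_i,\delta_i,\delta_iy_i)$, and the target is $\theta^*=\E(Y)$. The norm of $\mathcal L^2(\rho)$ is written $\|\cdot\|_2$.

For convenience, let $n$ be a multiple of three, and split the sample into equal folds with empirical means $\PP_1,\PP_2,\PP_3$. Given an estimator $\widehat\pi$ and imputed values $\widehat g_i$ for the third fold, form the pseudo-values
\[
\widehat y_i=\widehat g_i+\frac{\delta_i}{\widehat\pi(x_i)}(y_i-\widehat g_i).
\]
Rotating the folds gives a pseudo-value for every unit. The estimator $\widehat\theta$ is their average, truncated to $[-2,2]$, and $\widehat\sigma^2$ is their sample variance. We use two choices of $\widehat g_i$.

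\subsection{Estimation of $f^*(x)$ via extrapolated kernel ridge regression}\label{sec:krr}

Let $K$ be a measurable kernel with $K(x,x)\le1$ and a separable reproducing kernel Hilbert space $\HK$. Fix an integer $m\ge1$. From the second fold, take disjoint batches $I_1,\ldots,I_m$ whose sizes are independent Poisson variables with mean $\bar n=n/(6m)$. Starting from $\widehat f_0=0$, fit the current residuals on each batch in turn:
\[
\widehat f_j=\widehat f_{j-1}+\argmin_{g\in\HK}\Big[\sum_{i\in I_j}\delta_i\{y_i-\widehat f_{j-1}(x_i)-g(x_i)\}^2+\|g\|_K^2\Big].
\]
The loss is a sum, so the ridge parameter on the usual scale is about $1/\bar n$. Define $q_1,\ldots,q_m$ by the identity
\begin{equation}\label{eq:q}
\sum_{j=1}^m q_j\cos^{2j}\vartheta=\cos^2\vartheta\,\frac{\sin\{(2m-1)\vartheta\}}{(2m-1)\sin\vartheta},
\end{equation}
and put $\widehat f=\sum_jq_j\widehat f_j$ and $\widehat g_i=\widehat f(x_i)$. For $m=1$, this is a single undersmoothed kernel ridge regression.

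If the batches do not fit in the fold, set $\widehat f=0$. This event has probability at most $e^{-n/16}$ and $\widehat\theta$ is bounded, so we analyze $\widehat f$ as if the fold were unlimited.

\subsection{Estimation of $\pi^*(x)$}

Consider the logistic functions with at most $s$ nonzero slopes and with all coefficients in $n^{-2}\mathbb Z\cap[-n,n]$. Let $\Pi$ be the finite set obtained by truncating them to $[\kappa,1-\kappa]$, where $\kappa$ is given in Assumption~2. We use
\[
\widehat\pi=\argmin_{\pi\in\Pi}\PP_1(\delta-\pi)^2 .
\]

\subsection{Imputation via balancing}\label{sec:bal}

When the response model is very sparse, we follow the idea of \citet{WS} and choose the imputed values to cancel the bias caused by $\widehat\pi$. Let $\widetilde f$ be the estimator of Section~\ref{sec:krr} with $m=1$ and kernel $K/\log n$, truncated to $[-1,1]$. Put $\mathcal D=\{\pi/\widehat\pi-1:\pi\in\Pi\}$. The vector $\widehat g$ minimizes
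\[
\Psi(g)=\max_{h\in\mathcal D}\Big\{\big|\PP_3(hg)-\PP_2(\delta yh/\widehat\pi)\big|-\PP_3h^2\Big\}+n^{-1/2}\PP_3(g-\widetilde f)^2
\]
over $g\in[-1,1]^{n/3}$. It depends on the third fold only through the covariates.

\begin{rem}
The search over $\Pi$ is not computationally efficient. With the imputation of Section~\ref{sec:krr}, it can be replaced by any first-fold estimator with values in $[\kappa,1-\kappa]$ and $\E\|\widehat\pi-\pi^*\|_2^2=O(s\log p/n)$.
\end{rem}

\section{Theoretical Properties}\label{sec:theory}

Write $H=s\log p$, and let $L_Kh=\int K(\cdot,x)h(x)\,d\rho(x)$ be the integral operator of $K$. We work under the following assumptions.

\medskip
\noindent{\bf Assumption 1}: $X\in[-1,1]^p$, and $\cov(X)\succeq c_{\min}I$ for a constant $c_{\min}\in(0,1/50]$.

\noindent{\bf Assumption 2}: $\logit\pi^*(x)=\beta_0+x^\top\beta$, where $\beta$ has at most $s$ nonzero entries. Moreover, $\kappa\le\pi^*(X)\le1-\kappa$ almost surely, for a constant $\kappa\in(0,1/2)$.

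\noindent{\bf Assumption 3}: $|f^*(X)|\le1$ and $\E\{\exp(|\epsilon|/4)\mid X\}\le2$ almost surely.

\noindent{\bf Assumption 4}: $s\ge1$, $p\ge\max(n,s^3)$ and $H\le n/\log n$.

\noindent{\bf Assumption 5}: One of the following two models holds.
\begin{itemize}
\item \emph{Kernel model.} For a known kernel $K$ as in Section~\ref{sec:krr} and a constant $r\in(0,1/2]$, we have $f^*=L_K^rh$ with $\|h\|_2\le1$.
\item \emph{H\"older model.} The function $f^*$ depends only on the first $d$ covariates and lies in the unit ball of the H\"older space of order $\alpha$ on $[-1,1]^d$. Here $d$ and $\alpha\in(0,d/2)$ are fixed, and we set $r=\alpha/d$.
\end{itemize}

Assumptions 1--3 are versions of the conditions of \citet{HMW}, for bounded covariates and groups of size one. Assumption~4 covers both a bounded $s$ with exponentially many covariates and a growing $s$ with polynomially many. The kernel model extends their source condition to smaller $r$. Since $\|L_K\|\le1$, their range $r>1/2$ is contained in the case $r=1/2$. The H\"older model describes the situation in which the informative covariates have been identified, and a lower bound for it remains valid when they have not. In this model, the estimators use the kernel of Appendix~\ref{app:kernel}.

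Throughout, $c$ and $C$ denote positive constants that depend only on $\kappa$, $c_{\min}$, $r$ and, in the H\"older model, $d$. All statements are for sufficiently large $n$.

\begin{lemma}\label{lem:pi}
Suppose Assumptions 1, 2 and 4 hold. Then $\log|\Pi|\le CH$, and some $\pi^\circ\in\Pi$ satisfies $|\pi^\circ-\pi^*|\le1/n$ almost surely. Moreover, $\|\widehat\pi-\pi^*\|_2^2\le CH/n$ with probability at least $1-n^{-2}$.
\end{lemma}

Lemma~\ref{lem:pi} is a standard bound for least squares. The next lemma concerns $\widehat f$, and it is stated in terms of the approximation error
\[
D(h,\lambda)=\inf_{g\in\HK}\{\|h-g\|_2^2+\lambda\|g\|_K^2\}.
\]

\begin{lemma}\label{lem:krr}
Suppose Assumptions 2--3 hold. Let $\mathcal B$ be a finite measurable partition, possibly trivial, such that $K(x,x')=0$ whenever $x$ and $x'$ lie in different parts. Put $D_0=D\{f^*,(nm)^{-1}\}$ and $D_1=\max_{B\in\mathcal B}D\{f^*1_B,(nm)^{-1}\}$. Then, with $C_0=1296$ and for every fixed $u\in\mathcal L^2(\rho)$,
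\begin{align*}
\E\Big\{\int u(\widehat f-f^*)\,d\rho\Big\}^2&\le C\|u\|_2^2\{D_0+C_0^m(D_1+n^{-1})\},\\
\E\|\widehat f-f^*\|_2^2&\le CC_0^m\Big\{D_0+\sup_xK(x,x)\Big\}.
\end{align*}
\end{lemma}

By Lemma~\ref{lem:krr}, a linear functional of $\widehat f$ can be accurate even if $\widehat f$ is inconsistent. Extrapolation gives the bias of a ridge parameter $(nm)^{-1}$, at the price of a factor $C_0^m$ in the variance.

\begin{lemma}\label{lem:bal}
Suppose Assumptions 1--4 hold, and let $h^*=\pi^*/\widehat\pi-1$. With probability at least $1-2n^{-2}$, the imputation of Section~\ref{sec:bal} satisfies
\[
|\PP_3\{h^*(\widehat g-f^*)\}|+n^{-1/2}\PP_3(\widehat g-f^*)^2\le C\{H/n+n^{-1/2}\PP_3(\widetilde f-f^*)^2\}.
\]
\end{lemma}

To combine the two imputations, define $\ell=\log(e+Hn^{-2r})$ and
\begin{equation}\label{eq:rate}
\psi_n=\frac1{\sqrt n}+\min\Big\{\frac Hn,\ \sqrt{\frac Hn}\,(n\ell)^{-r}\Big\}.
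\end{equation}
Let $\overline\psi_n$ be the same expression with $\ell$ replaced by $1$.

\begin{theorem}\label{thm:upper}
Suppose Assumptions 1--5 hold. With a choice of imputation and of $m$ that depends only on $n$, $p$, $s$ and the constants of the model,
\[
\sup\E|\widehat\theta-\theta^*|\le
\begin{cases}
C\overline\psi_n&\text{in the kernel model, for every }K,\\
C\psi_n&\text{in the H\"older model},
\end{cases}
\]
where the supremum is over all distributions in the model.
\end{theorem}

Both bounds have order $n^{-1/2}$ when $H=O(n^{\max(1/2,2r)})$. Strictly inside this range, the usual normal limit is also available.

\begin{theorem}\label{thm:clt}
Suppose Assumptions 1--5 hold and $H=o(n^{\max(1/2,2r)})$. If $r\le1/4$, use the imputation of Section~\ref{sec:bal}. If $r>1/4$, use that of Section~\ref{sec:krr} with $m=1$ and kernel $K/\omega_n$, where $\omega_n\to\infty$ and $\omega_nHn^{-2r}\to0$. Let $\sigma^2=\var\{f^*(X)+\delta\epsilon/\pi^*(X)\}$. Along any sequence of distributions in the model with $\sigma^2$ bounded away from zero, $\widehat\sigma^2-\sigma^2\to0$ in probability and
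\[
\sqrt n(\widehat\theta-\theta^*)/\widehat\sigma\to\mathrm N(0,1)
\]
in distribution.
\end{theorem}

The variance in Theorem~\ref{thm:clt} is the one obtained by \citet{HMW}. For $r\ge1/2$, the theorem covers the whole range $s\log p\le n/\log n$. Our main result shows that, for smaller $r$, no estimator can improve the exponent.

\begin{theorem}\label{thm:lower}
Suppose Assumption 4 holds. Consider the distributions that satisfy Assumptions 1--3 and either the H\"older model, or the kernel model with
\begin{equation}\label{eq:gauss}
K(x,x')=\exp\Big\{-\frac12\sum_{l=1}^d(x_l-x_l')^2\Big\},\qquad d=\lceil40\log n\rceil .
\end{equation}
\begin{enumerate}
\item[(i)] Every estimator $\widetilde\theta$ satisfies $\sup\Pr(|\widetilde\theta-\theta^*|\ge c\psi_n)\ge1/3$.
\item[(ii)] In the H\"older model, suppose that $H\ge n^{2r}$, and require the first $d$ covariates to have a density between $1/C$ and $C$ on $[-1,1]^d$, for a sufficiently large $C$. Then (i) holds with $\psi_n$ replaced by $n^{-1/2}\min\{Hn^{-1/2},(Hn^{-2r})^{1/4}\}$.
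\end{enumerate}
\end{theorem}

Each of these lower bounds, multiplied by $\sqrt n$, is unbounded whenever $\min(Hn^{-1/2},Hn^{-2r})$ is unbounded. Theorems~\ref{thm:upper} and~\ref{thm:lower} thus give the following corollary.

\begin{corollary}
Under Assumptions 1--5, the minimax absolute error has order $\psi_n$ in the H\"older model. In the kernel model, its supremum over $K$ lies between $c\psi_n$ and $C\ell^r\psi_n$. In both cases, it is $O(n^{-1/2})$ if and only if
\[
s\log p=O(n^{\max(1/2,\,2r)}).
\]
The same equivalence holds in the H\"older model under the density bounds of Theorem~\ref{thm:lower}(ii).
\end{corollary}

\section{A least favorable example}\label{sec:example}

In this section, we construct two random distributions, indexed by a sign $\pm$. The informative covariates are divided into cells, and the remaining covariates attach a random sign vector to each cell. A sparse sum of these signs moves the odds of nonresponse by about $b$ and the regression function by about $\pm a$. The two means then differ by about $ab$.

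Fix an integer $m\in[1,\ell+1]$ and a number $\varrho\in[n^{-1/2},1]$ such that
\begin{equation}\label{eq:mrho}
Hn^{-2r}\varrho^2e^{-m}\le1 .
\end{equation}
The cell masses are drawn from the distribution in the following lemma.

\begin{lemma}\label{lem:mom}
There are a number $Z\in[2,9m^2]$ and a random pair $(z,t)$ in $[(2m)^{-2},1]\times\{-1,0,1\}$ such that
\[
\Pr(z=1,t=0)=\E(tz)=1/Z,\qquad \E(z)\le3/Z,
\]
and $\E(tz^k)=0$ for $2\le k\le m+1$.
\end{lemma}

Put $\Lambda=\varrho m/500$, so that $\Lambda\le\log n$. Let $J$ be the smallest integer not below $nZ/\Lambda$ in the kernel model, and the smallest such $d$th power in the H\"older model. Then
\begin{equation}\label{eq:J}
n\le J\Lambda/Z=\{1+o(1)\}n,\qquad J\le9000\,nm/\varrho\le n^2 .
\end{equation}
For small constants $c_0,c_1\in(0,1)$, set
\[
b=(c_0H/n)^{1/2},\qquad \tau=b/\sqrt s,\qquad a=\min\{b,\ c_1(nm/\varrho)^{-r}\}.
\]

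\subsection{Informative covariates}

We define distributions $U_0,\ldots,U_J$ for the first $d$ covariates, carried by disjoint sets, and functions $\phi_1,\ldots,\phi_J$ with values in $[0,1]$.

In the H\"older model, divide $[-1/2,1/2]^d$ into $J$ equal cubes. Let $U_j$ be uniform on the $j$th cube, and let $U_0$ be uniform on the rest of $[-1,1]^d$. Each $\phi_j$ is a copy of one fixed nonzero smooth bump, rescaled to lie inside the $j$th cube.

In the kernel model, draw $n+J$ independent uniform points of $\{-1,1\}^d$. By Hoeffding's inequality, two of them differ in fewer than $d/4$ coordinates with probability at most $n^{-5}$. The same inequality shows that the empirical covariance of the first $n$ points tends to $I$ in operator norm, in probability. We can therefore fix the points so that this covariance is at least $I/3$ and all off-diagonal entries of their Gram matrix under \eqref{eq:gauss} are at most $n^{-20}$. The Gram matrix is then at least $I/2$. Let $U_0$ be uniform on the first $n$ points. Let $U_j$ be the point mass at the $j$th remaining point, and let $\phi_j$ be its indicator.

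In both cases, $U_0$ has covariance at least $I/3$, and $\bar\phi=\int\phi_j\,dU_j$ is a positive constant.

\subsection{Response mechanism}

The other covariates form a vector $w\in\{-1,1\}^{p-d}$, whose uniform distribution is denoted by $V$. Fix $s$ disjoint groups of $p_1=\lfloor(p-d)/s\rfloor$ coordinates, and let $S$ contain one coordinate from each group. Define
\[
W=\sum_{l\in S}w_l,\qquad R_S^0(w)=\prod_{l\in S}(1+\tau w_l)=(1-\tau^2)^{s/2}e^{W\artanh\tau}.
\]
Let $\gamma=\min\{\logit(1-\kappa),1/2\}/3$ and $G_S=\{w:\tau|W|\le\gamma\}$. Set $(R_S,v_S)=(R_S^0,\sgn W)$ on $G_S$, and $(R_S,v_S)=(1,0)$ elsewhere.

Now draw, independently, a uniform $S$, vectors $w^1,\ldots,w^J$ from $V$, and pairs $(z_j,t_j)$ as in Lemma~\ref{lem:mom}. With $\Delta_w$ the point mass at $w$, put
\[
\Gamma=\sum_{j=1}^J\Lambda z_j\,U_j\otimes\Delta_{w^j}+n\,U_0\otimes(1_{G_S}V),\qquad
f^*=\pm a\sum_{j=1}^Jt_jv_S(w^j)\phi_j .
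\]
We call the last term of $\Gamma$ the background. Give $(X,\delta)$ the measure $\Gamma$ on $\{\delta=1\}$ and $R_S\Gamma$ on $\{\delta=0\}$. Given $(X,\delta)$, let $Y\in\{-1,1\}$ have mean $f^*(X)$. Let $N$ be the total mass, and let $P_\pm$ be the resulting measure divided by $N$.

\begin{lemma}\label{lem:member}
For sufficiently small $c_0$ and $c_1$, we always have $N\ge3n/2$. With probability tending to one, $P_\pm$ belongs to the model and its mean satisfies $\pm\theta^*\ge c\,ab$. In the H\"older model with $m=1$, it then also satisfies the density bounds of Theorem~\ref{thm:lower}(ii).
\end{lemma}

Lemma~\ref{lem:member} separates the two means. The next lemma shows that the data do not reveal the sign.

\begin{lemma}\label{lem:tv}
Draw $P_\pm$ as above, and then draw a Poisson number, with mean $N$, of observations $(X,\delta,\delta Y)$ from it. For sufficiently small $c_0$, the total variation distance between the two resulting distributions of the data is at most $1/4+o(1)$.
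\end{lemma}

\section{Conclusion}\label{sec:end}

Under Assumptions 1--5, we have found the largest sparse logistic response model that permits root-$n$ estimation of a mean. The limit is $s\log p\asymp n^{\max(1/2,2r)}$, both for H\"older classes and in the worst case over bounded kernels. A particular kernel with rapidly decaying eigenvalues may allow more. Beyond the limit, the rate \eqref{eq:rate} is exact for H\"older classes with an otherwise unrestricted covariate distribution. We have not closed the gap of $\ell^r$ for general kernels. Under density bounds, we have determined the limit but not the rate beyond it.

\appendix

\section{A multiscale kernel for the H\"older model}\label{app:kernel}

At level $l$, divide $[-1,1]^d$ into $2^{ld}$ equal cubes. Consider the functions that are polynomials of degree less than $\alpha$ on each cube, written in local coordinates in $[0,1]^d$. Take the sum of all squared coefficients as the squared norm, and let $k_l$ be the reproducing kernel. Then $k_l(x,x)\le C$. Put
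\[
\eta=d-2\alpha,\qquad L=\lceil d^{-1}\log_2(nm)\rceil,\qquad l_0=\lfloor\eta L/(2d)\rfloor .
\]
Define $K=c\sum_{l=l_0}^{2L}2^{-\eta|l-L|/2}k_l$, with $c$ such that $K(x,x)\le1$. Let $\mathcal B$ be the partition at level $l_0$. We claim that, in Lemma~\ref{lem:krr},
\begin{equation}\label{eq:holder}
D_0\le C(nm)^{-2r},\qquad D_1\le C(nm)^{-2r}n^{-\eta'},\qquad \eta'=\alpha\eta/(4d^2).
\end{equation}

Let $f_l$ be the piecewise Taylor approximation of $f^*$ at level $l$, so that $\|f^*-f_l\|_\infty\le C2^{-l\alpha}$. By equivalence of norms on polynomials, the coefficients of $f_{l_0}$ are bounded, and those of $f_i-f_{i-1}$ are at most $C2^{-i\alpha}$. Hence, for $B\in\mathcal B$ and $L\le l\le2L$,
\[
\|f_l1_B\|_K^2\le C2^{-l_0d}\Big(2^{l_0d+\eta L/2}+\sum_{i\le l}2^{\eta i+\eta|i-L|/2}\Big)\le C2^{-l_0d}\,2^{\eta L+2d(l-L)}.
\]
Both $2^{-2\alpha L}$ and $2^{\eta L}/(nm)$ are at most $C(nm)^{-2r}$. Taking $l=L$ and summing over $B$ bounds $D_0$. Taking $l=L+\lfloor l_0/4\rfloor$ gives $D_1\le C(nm)^{-2r}(2^{-\alpha l_0/2}+2^{-dl_0/2})$, which proves \eqref{eq:holder}.

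\section{Proofs}

We use the following standard facts.
\begin{enumerate}
\item[(F1)] \emph{Bernstein's inequality.} Suppose $\E|\xi|^k\le k!\,C^kv^2$ for all $k\ge2$. With probability at least $1-2e^{-t}$, the mean of $n$ independent copies is within $C'\{v(t/n)^{1/2}+t/n\}$ of $\E\xi$.
\item[(F2)] \emph{Mecke's formula} \citep[Chapter~4]{LP}. If $\mathcal N$ is a Poisson process with finite intensity $\mu$ and $F\ge0$, then $\E\sum_{x\in\mathcal N}F(x,\mathcal N-\Delta_x)=\int\E F(x,\mathcal N)\,d\mu(x)$.
\item[(F3)] Consider Poisson processes whose intensities have bounded densities $g$ and $g'$ with respect to a finite intensity $\mu$. Under the process with intensity $\mu$, the product of their likelihood ratios has mean $\exp\{\int(g-1)(g'-1)\,d\mu\}$.
\item[(F4)] If $F$ is a square-integrable symmetric function of $s$ independent and identically distributed variables, its conditional mean given $i$ of them has variance at most $(i/s)\var(F)$ \citep{Hoe}.
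\item[(F5)] \emph{L\"owner--Heinz inequality.} If $A\succeq B\succ0$ and $0\le t\le1$, then $A^{-t}\preceq B^{-t}$.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:pi}]
We have $|\Pi|\le p^s(2n^3+1)^{s+1}$ and $p\ge n$, so $\log|\Pi|\le CH$. Assumption~2 bounds $|\beta_0+X^\top\beta|$. Assumption~1 then bounds the Euclidean norm of $\beta$, and hence $|\beta_0|\le C\sqrt s$. Rounding the coefficients gives $\pi^\circ$.

The variable $\xi_\pi=(\delta-\pi)^2-(\delta-\pi^*)^2$ has mean $\|\pi-\pi^*\|_2^2$ and satisfies $|\xi_\pi|\le2|\pi-\pi^*|$. By (F1) and a union bound, with probability at least $1-n^{-2}$,
\[
|\PP_1\xi_\pi-\E\xi_\pi|\le\|\pi-\pi^*\|_2^2/2+CH/n\qquad\text{for all }\pi\in\Pi .
\]
The claim follows from $\PP_1\xi_{\widehat\pi}\le\PP_1\xi_{\pi^\circ}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:krr}]
Let $d\nu=\pi^*d\rho$. Since $\kappa\le\pi^*\le1$, it suffices to bound $\langle u,\widehat f-f^*\rangle_\nu$ in terms of $\|u\|_\nu$, and to bound $\|\widehat f-f^*\|_\nu$.

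\emph{Step 1: one batch.} The covariates $x_i$ of the respondents in a batch form a Poisson process with intensity $\bar n\nu$. Define
\[
M=\Big(I+\sum_iK_{x_i}\otimes K_{x_i}\Big)^{-1},\qquad Ah=M\sum_ih(x_i)K_{x_i},
\]
where $K_x=K(x,\cdot)$. Thus $Ah$ is the ridge fit to the values of $h$. With a subscript $-i$ for deletion of the $i$th point, the normal equations give
\[
(h-A_{-i}h)(x_i)=\{1+\langle K_{x_i},M_{-i}K_{x_i}\rangle_K\}(h-Ah)(x_i).
\]
The factor in braces is at most $2$. By (F2) and the minimizing property of $Ah$,
\begin{equation}\label{eq:loo}
\bar n\,\E\|h-Ah\|_\nu^2\le4\,\E\sum_i(h-Ah)^2(x_i)\le4\inf_{g\in\HK}\{\bar n\|h-g\|_\nu^2+\|g\|_K^2\}.
\end{equation}

Put $\bar M=\E M$, $T=I-\bar M$ and $\bar A=\E A$. The operator $\bar M$ is self-adjoint and at most $I$. It is invertible, because $M\succeq I/(1+k)$ when the batch has $k$ points. For $h\in\HK$, we have $h-Ah=Mh$, so $\bar Ah=Th$ and
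\begin{equation}\label{eq:train}
\E\sum_i(Mh)^2(x_i)=\E\langle h,(M-M^2)h\rangle_K\le\langle h,\bar MTh\rangle_K .
\end{equation}
Jensen's inequality, \eqref{eq:loo} and \eqref{eq:train} give $\bar n\|\bar Mh\|_\nu^2\le4\langle h,\bar MTh\rangle_K$. Equivalently,
\begin{equation}\label{eq:norm}
\bar n\|h\|_\nu^2\le4\langle h,T\bar M^{-1}h\rangle_K\qquad(h\in\HK).
\end{equation}
For $e\in\mathcal L^2(\nu)$ and $h\in\HK$, the Cauchy--Schwarz inequality and \eqref{eq:train} also give
\begin{equation}\label{eq:dual}
\langle\bar Ae,h\rangle_K^2=\Big\{\E\sum_ie(x_i)(Mh)(x_i)\Big\}^2\le\bar n\|e\|_\nu^2\langle h,\bar MTh\rangle_K .
\end{equation}

\emph{Step 2: the bias.} Let $A_j$ and $M_j$ refer to the $j$th batch. Then $f^*-\widehat f_j=e_j-\xi_j$, where $e_0=f^*$, $\xi_0=0$ and
\[
e_j=(I-A_j)e_{j-1},\qquad \xi_j=M_j\xi_{j-1}+M_j\sum_{i\in I_j}\delta_i\epsilon_iK_{x_i}.
\]
Let $Q(t)=\sum_jq_j(1-t)^j$. Substituting $t=\sin^2\vartheta$ in \eqref{eq:q} shows that $Q(0)=1$ and, on $[0,1)$,
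\[
|Q(t)|\le1,\qquad tQ(t)^2/(1-t)\le(2m-1)^{-2}.
\]
The three-term recurrence for Chebyshev polynomials gives $\sum_j|q_j|\le9^m$. Since the batches are independent, $\E\sum_jq_je_j=Q(\bar A)f^*$.

Write $f^*=g+e$ with $g\in\HK$. By \eqref{eq:norm},
\[
\|Q(T)g\|_\nu^2\le\frac{4\|g\|_K^2}{\bar n(2m-1)^2}\le\frac{24\|g\|_K^2}{nm}.
\]
Next write $Q(t)=1-tP(t)$, so that $|tP(t)|\le2$ and $Q(\bar A)e=e-g_1$ with $g_1=P(T)\bar Ae$. Let $F=\langle g_1,T\bar M^{-1}g_1\rangle_K$ and $h=P(T)T\bar M^{-1}g_1$. Then $\langle\bar Ae,h\rangle_K=F$ and $\langle h,\bar MTh\rangle_K\le4F$. Hence $F\le4\bar n\|e\|_\nu^2$ by \eqref{eq:dual}, and $\|g_1\|_\nu\le4\|e\|_\nu$ by \eqref{eq:norm}. Minimizing over $g$ yields
\begin{equation}\label{eq:bias}
\|Q(\bar A)f^*\|_\nu^2\le CD_0 .
\end{equation}

\emph{Step 3: the variance.} Apply \eqref{eq:loo} to the first batch, and then with $g=0$ to each later batch. Since $1/\bar n=6m^2/(nm)$, we obtain $\E\|e_j\|_\nu^2\le6m^24^jD_0$. The function $e_j1_B$ is the same iterate started from $f^*1_B$, and it depends only on the points in $B$. These functions are therefore independent across $B$, and
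\begin{equation}\label{eq:var}
\var\langle u,e_j\rangle_\nu\le\sum_B\|u1_B\|_\nu^2\,\E\|e_j1_B\|_\nu^2\le6m^24^j\|u\|_\nu^2D_1 .
\end{equation}

Assumption~3 gives $\E(\epsilon^2\mid X)\le32$. Thus $\Omega_j=\E(\xi_j\otimes\xi_j)$ satisfies
\[
\Omega_j\preceq\E\{M\Omega_{j-1}M+32(M-M^2)\}.
\]
By induction, $\Omega_j\preceq32\bar M\preceq32I$. In particular, $\E\|\xi_j\|_\nu^2\le32\sup_xK(x,x)$. For $h=\int u(x)K_x\,d\nu(x)$, \eqref{eq:norm} gives
\[
\langle h,\bar Mh\rangle_K=\langle u,\bar Mh\rangle_\nu\le\|u\|_\nu\{4\langle h,\bar Mh\rangle_K/\bar n\}^{1/2}.
\]
Hence $\E\langle u,\xi_j\rangle_\nu^2=\langle h,\Omega_jh\rangle_K\le128\|u\|_\nu^2/\bar n$. Both claims now follow from these bounds, \eqref{eq:bias} and \eqref{eq:var}, because $m^24^m(\sum_j|q_j|)^2\le C_0^m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bal}]
Condition on a first fold for which Lemma~\ref{lem:pi} holds, so that $\|h^*\|_2^2\le CH/n$. The functions in $\mathcal D$ are uniformly bounded, and
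\[
\E(\delta Yh/\widehat\pi)-\E(hf^*)=\E(hh^*f^*).
\]
By (F1) and a union bound, with probability at least $1-n^{-2}$, every $h\in\mathcal D$ satisfies
\begin{align*}
|\PP_3h^2-\|h\|_2^2|&\le\|h\|_2^2/2+CH/n,\\
|\PP_3(hf^*)-\PP_2(\delta yh/\widehat\pi)|&\le\|h\|_2^2/2+CH/n .
\end{align*}
Consequently,
\[
\Psi(\widehat g)\le\Psi(f^*)\le CH/n+n^{-1/2}\PP_3(\widetilde f-f^*)^2 .
\]
Both terms of $\Psi$ are nonnegative, since $0\in\mathcal D$. The second term gives the required bound on $\PP_3(\widehat g-f^*)^2$. For $h^\circ=\pi^\circ/\widehat\pi-1$, the first gives
\[
|\PP_3\{h^\circ(\widehat g-f^*)\}|\le2\Psi(f^*)+2\PP_3(h^\circ)^2\le2\Psi(f^*)+CH/n .
\]
Finally, $|h^\circ-h^*|\le C/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
It suffices to treat one rotation. Let $y^\circ=f^*+\delta\epsilon/\pi^*$, which has mean $\theta^*$ and a bounded fourth moment. We have
\[
\widehat y-y^\circ=(\delta/\widehat\pi-1)(f^*-\widehat g)+\delta\epsilon(1/\widehat\pi-1/\pi^*).
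\]
Condition on the first two folds, the batch sizes and the covariates of the third fold. These differences are then independent, with means $h^*(f^*-\widehat g)$. Put $\mathcal E=\E\PP_3\{(\widehat g-f^*)^2+(\widehat\pi-\pi^*)^2\}$. It follows that $\E\PP_3(\widehat y-y^\circ)^2\le C\mathcal E$ and
\begin{equation}\label{eq:dec}
\E\big[\PP_3(\widehat y-y^\circ)-\PP_3\{h^*(f^*-\widehat g)\}\big]^2\le C\mathcal E/n .
\end{equation}
For the balancing imputation, $\mathcal E\le C$. Lemma~\ref{lem:bal}, \eqref{eq:dec} and the truncation of $\widehat\theta$ give the risk bound $C(n^{-1/2}+H/n)$.

For the kernel imputation, replacing $\PP_3\{h^*(f^*-\widehat f)\}$ by its integral costs at most $C\mathcal E/n$ in mean square. The function $h^*$ is independent of $\widehat f$, so Lemmas~\ref{lem:pi} and~\ref{lem:krr} give
\begin{equation}\label{eq:krrfinal}
\E\{\PP_3(\widehat y-y^\circ)\}^2\le\frac{C\mathcal E}n+\frac{CH}n\{D_0+C_0^m(D_1+n^{-1})\},
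\end{equation}
and $\mathcal E\le CC_0^m$ because $D_0\le1$.

In the kernel model, take $m=1$ and the trivial partition. The spectral theorem gives
\[
D(f^*,\lambda)=\lambda\langle f^*,(L_K+\lambda)^{-1}f^*\rangle_2\le\sup_{t\ge0}\frac{\lambda t^{2r}}{t+\lambda}\le\lambda^{2r}.
\]
The risk is thus at most $C\{n^{-1/2}+(H/n)^{1/2}n^{-r}\}$.

In the H\"older model, write $\Xi=Hn^{-2r}$ and take $m=\max\{1,\lfloor\eta'\ell/\log C_0\rfloor\}$. Then $m\ge c\ell$ and $C_0^m\le C_0(e+\Xi)^{\eta'}$. As $\Xi\le n$ and $\eta'<1$, this is bounded both by $Cn^{\eta'}$ and by $C(1+\Xi\ell^{-2r})$. By \eqref{eq:holder}, the right side of \eqref{eq:krrfinal} is at most $C\{1/n+(H/n)(n\ell)^{-2r}\}$.

In each model, use the imputation with the smaller bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
With $m=1$ and the trivial partition, $D_0=D_1\le Cn^{-2r}$ in both models. Replacing $K$ by $K/\omega$, for $\omega\ge1$, multiplies this bound by at most $\omega$. Lemma~\ref{lem:krr} then gives
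\[
\E\|\widehat f-f^*\|_2^2\le C(\omega n^{-2r}+\omega^{-1}).
\]
If $r>1/4$, it follows that $\mathcal E\to0$ and that \eqref{eq:krrfinal} is $o(1/n)$. If $r\le1/4$, the choice $\omega=\log n$ shows that $\E\|\widetilde f-f^*\|_2^2\to0$. Lemma~\ref{lem:bal} then gives $\mathcal E\to0$ and $\PP_3\{h^*(f^*-\widehat g)\}=o_\PP(n^{-1/2})$, and we apply \eqref{eq:dec}.

Averaging over the rotations, we obtain in both cases
\[
\frac1n\sum_{i=1}^n(\widehat y_i-y_i^\circ)=o_\PP(n^{-1/2}),\qquad \frac1n\sum_{i=1}^n(\widehat y_i-y_i^\circ)^2=o_\PP(1).
\]
The $y_i^\circ$ are independent with bounded fourth moments. Chebyshev's inequality gives the consistency of $\widehat\sigma^2$, and Lyapunov's theorem gives the normal limit.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
Transfer the Chebyshev polynomial of degree $m$ from $[-1,1]$ to $[(2m)^{-2},1]$, and let $u_0<\cdots<u_m$ be the points at which it equals $\pm1$. The Lagrange weights $\lambda_i=\prod_{j\ne i}u_j/(u_j-u_i)$ satisfy $\sum_i\lambda_iP(u_i)=P(0)$ for every polynomial $P$ of degree at most $m$. Their signs alternate. Taking $P$ to be the Chebyshev polynomial therefore gives
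\[
1\le\sum_i|\lambda_i|=\cosh\Big(m\log\frac{2m+1}{2m-1}\Big)\le\cosh(\log3)<2 .
\]
Put $Z=1+\sum_i|\lambda_i|/u_i$. Assign probability $|\lambda_i|/(Zu_i)$ to $(u_i,\sgn\lambda_i)$ and probability $1/Z$ to $(1,0)$. Then $\E(tz^k)=Z^{-1}\sum_i\lambda_iu_i^{k-1}$ and $\E(z)=(1+\sum_i|\lambda_i|)/Z$, which gives all the claims.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:member}]
We first record some bounds for $w\sim V$. Since $b^2\le c_0/\log n$, Hoeffding's inequality gives $V(G_S^c)\le2\exp\{-\gamma^2/(2b^2)\}\le n^{-6}$ for small $c_0$. Also $\E R_S^0=1$ and $\E(R_S^0)^2\le e^{b^2}$, so
\begin{equation}\label{eq:trunc}
n\,\E\{(1+R_S^0)1_{G_S^c}\}\le Cn^{-2}.
\end{equation}
On $G_S$, we have $|\log R_S^0|\le2\tau|W|+b^2\le3\gamma$. Hence, everywhere,
\begin{equation}\label{eq:R}
1/2\le R_S\le2,\qquad |R_S-1|\le4\tau|W|+2b^2 .
\end{equation}
By symmetry, $\E v_S=0$. H\"older's inequality and $\E W^4\le3s^2$ give $\E|W|\ge(s/3)^{1/2}$, so
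\begin{align}
\E(R_Sv_S)&=(1-\tau^2)^{s/2}\,\E\{\sinh(|W|\artanh\tau)1_{G_S}\}\notag\\
&\ge(1-b^2)(b/\sqrt3-b^2/\gamma)\ge b/2 .\label{eq:cov}
\end{align}

\emph{Total mass and mean.} By \eqref{eq:trunc}, the background has mass $2n-o(1)$. The cells have mass $\sum_j\Lambda z_j\{1+R_S(w^j)\}$. By \eqref{eq:J}, this sum has mean at most $10n$ and variance at most $Cn\Lambda$. Thus $N\ge3n/2$ always, and $N\le13n$ with probability tending to one. Further,
\[
\pm N\theta^*=a\bar\phi\sum_j\Lambda z_jt_j\{1+R_S(w^j)\}v_S(w^j).
\]
By \eqref{eq:J} and \eqref{eq:cov}, the right side has mean at least $\bar\phi nab/2$ and variance at most $Cn\Lambda a^2$. The ratio of the variance to the squared mean is at most $C\log(e+H)/(c_0H)$, which tends to zero as $H\ge\log n$. Hence $\pm\theta^*\ge c\,ab$ with probability tending to one.

\emph{Assumptions 1--3.} With probability at least $1-n^{-4}$, every $w^j$ lies in $G_S$. Then $\logit\pi^*=-\log R_S^0$ on the support. This function is affine, has $s$ nonzero slopes and is bounded there by $3\gamma$, so Assumption~2 holds. Assumption~3 holds because $|\epsilon|\le2$.

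Under $V(\cdot\mid G_S)$, the coordinates outside $S$ are independent signs, and those in $S$ are centered and exchangeable. One eigenvalue of the covariance of the latter is $\E(W^2\mid G_S)/s$. It lies in $[1/3,1]$, since $\E(W^21_{G_S^c})\le\sqrt3\,sn^{-3}$. The other eigenvalues are equal, and hence at least $1$, as the trace is $s$. Thus the background respondents have covariance at least $I/3$. When $N\le13n$, they have probability at least $1/14$, so $\cov(X)\succeq I/42$.

\emph{Assumption 5.} In the H\"older model, the bumps have disjoint supports, and the H\"older norm of $f^*$ is at most $CaJ^{\alpha/d}\le Cc_1$. In the kernel model, let $\rho_i$ be the probabilities of the $n+J$ points, $D_\rho$ their diagonal matrix and $\mathbf K$ the Gram matrix. On functions of the first $d$ covariates, $L_K$ is unitarily equivalent to $D_\rho^{1/2}\mathbf KD_\rho^{1/2}\succeq D_\rho/2$. By (F5) and concavity,
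\[
\|L_K^{-r}f^*\|_2^2\le2^{2r}a^2\sum_i\rho_i^{1-2r}\le a^2\{2(n+J)\}^{2r}\le Cc_1^2 .
\]
Both norms are at most $1$ for small $c_1$.

Finally, take $m=1$ in the H\"older model. The density on the $j$th cube is $J\Lambda z_j\{1+R_S(w^j)\}/N$, where $z_j\in[1/4,1]$ and $J\Lambda\asymp n$. The density on the background is $\{2n-o(1)\}/\{(2^d-1)N\}$. Both lie between positive constants.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tv}]
Given the random parameters, the data form independent Poisson processes on the cells and on the background. We also reveal $w^1,\ldots,w^J$, which can only increase the distance. By \eqref{eq:trunc}, at a cost of $o(1)$ in total variation, we may give the background respondents the intensity $nU_0\otimes V$ and the background nonrespondents the intensity $nU_0\otimes(R_S^0V)$.

In cell $j$, record the first $d$ covariates of each point and one of three marks: nonresponse, $Y=1$ or $Y=-1$. With respect to $U_j$, the three intensities are
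\begin{equation}\label{eq:int}
\Lambda z\Big(R,\ \frac{1+F\phi_j}2,\ \frac{1-F\phi_j}2\Big),\qquad F=\pm atv,
\end{equation}
where $(z,t,R,v)=(z_j,t_j,R_S(w^j),v_S(w^j))$. Let $\QQ_\pm(\cdot\mid w_S^j)$ be the distribution of this process after averaging over $(z,t)$. Let $\overline\QQ_\pm$ be its further average over $w^j$, which does not depend on $S$. We omit the cell index, since the cells are copies of each other.

Define a reference distribution $\overline\PP_\pm$ with three independent parts. The vectors $w^j$ are uniform, the cells follow $\overline\QQ_\pm^{\otimes J}$, and the background has $R_S^0$ replaced by $1$. We show that the data distribution is close to $\overline\PP_\pm$, and then that $\overline\PP_+$ is close to $\overline\PP_-$.

\emph{Step 1: the sparse model imitates independent perturbations.} Let
\[
\bar\chi=\E\,\chi^2\{\QQ_\pm(\cdot\mid w_S)\,\|\,\overline\QQ_\pm\},
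\]
and let primes refer to an independent copy of $w$. Joint convexity of the $\chi^2$ divergence, (F3), \eqref{eq:R} and $a\le b$ give
\begin{align*}
1+\bar\chi&\le\E\exp[\Lambda z\{2(R-R')^2+8a^2\}]\\
&\le\E\exp\{C\Lambda zb^2(1+W^2/s+W'^2/s)\}.
\end{align*}
For $0\le y<1/2$, a sum of independent signs satisfies $\E\exp(yW^2/s)\le(1-2y)^{-1/2}$. Since $\Lambda b^2\le c_0$, we get $\bar\chi\le C\Lambda b^2\E(z)$ for small $c_0$. Thus $J\bar\chi\le Cnb^2$. Here and below, $C$ does not depend on $c_0$.

Let $\mathcal L_S$ be the likelihood ratio of the data given $S$ with respect to $\overline\PP_\pm$, and suppose that $|S\cap S'|=i$. For fixed data in a cell, $d\QQ_\pm(\cdot\mid w_S)/d\overline\QQ_\pm$ is a symmetric function of $w_S$ with mean one. By (F4), each cell contributes a factor of at most $1+i\bar\chi/s$ to $\int\mathcal L_S\mathcal L_{S'}\,d\overline\PP_\pm$. By (F3), the background contributes $\exp[n\{(1+\tau^2)^i-1\}]\le\exp(2nb^2i/s)$. Therefore
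\[
\int\mathcal L_S\mathcal L_{S'}\,d\overline\PP_\pm\le\exp(Cnb^2i/s)=p^{Cc_0i}.
\]
For independent $S$ and $S'$, the overlap $i$ is binomial with parameters $s$ and $1/p_1$. Moreover, $s/p_1\le3s^2/p\le3p^{-1/3}$. The $\chi^2$ divergence of the data distribution from $\overline\PP_\pm$ is thus at most
\[
\exp(3p^{Cc_0-1/3})-1,
\]
which tends to zero for small $c_0$.

\emph{Step 2: the cell masses hide the sign.} For $y\in[1/2,2]$, let $\QQ^y$ be the Poisson distribution with intensities $\Lambda(y,1/2,1/2)$. The atom at $(z,t)=(1,0)$ gives $\overline\QQ_-\ge Z^{-1}\E\,\QQ^R$. By Jensen's inequality,
\begin{equation}\label{eq:anchor}
\chi^2(\overline\QQ_+\|\overline\QQ_-)\le Z\sup_y\int\frac{(d\overline\QQ_+-d\overline\QQ_-)^2}{d\QQ^y}.
\end{equation}
By (F3), two processes of the form \eqref{eq:int} have likelihood ratios whose inner product under $\QQ^y$ is
\[
\exp\Big[\Lambda\Big\{\frac{(zR-y)(z'R'-y)}y+(z-1)(z'-1)+zF\,z'F'\int\phi_j^2\,dU_j\Big\}\Big].
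\]
Expand the exponential, and write $k=k_1+k_2+k_3$. The integral in \eqref{eq:anchor} is at most
\[
\sum_{k_1,k_2,k_3\ge0}\frac{2^{k_1}\Lambda^k}{k_1!\,k_2!\,k_3!}\,B_{k_1k_2k_3}^2,
\]
where $B_{k_1k_2k_3}$ is the difference of $\E\{(zR-y)^{k_1}(z-1)^{k_2}(zF)^{k_3}\}$ between the two signs.

This difference is zero for even $k_3$. For odd $k_3$, we have $(tv)^{k_3}=tv$. As $(z,t)$ is independent of $(R,v)$ and $\E v=0$,
\[
B_{k_1k_2k_3}=2a^{k_3}\,\E\big[tv\,z^{k_3}(z-1)^{k_2}\{(zR-y)^{k_1}-(z-y)^{k_1}\}\big].
\]
For fixed $R$, the polynomial in $z$ is divisible by $z^2$ and has degree at most $k$. By Lemma~\ref{lem:mom}, the difference therefore vanishes for $k\le m+1$. For larger $k$, the term in braces is at most $k2^{k-1}z|R-1|$ in absolute value, and $\E|R-1|\le6b$ by \eqref{eq:R}. Hence $|B_{k_1k_2k_3}|\le C4^kab/Z$, and
\[
\chi^2(\overline\QQ_+\|\overline\QQ_-)\le\frac{Ca^2b^2}Z\sum_{k\ge m+2}\frac{(64\Lambda)^k}{k!}\le\frac{Ca^2b^2}Z\,\varrho^3e^{-m}.
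\]
The last step uses $k!\ge(k/e)^k$ and $64e^2<500$, so that the $k$th term is at most $(\varrho/e)^k$.

Now $J/Z\le Cn/\varrho$ and $a\le n^{-r}$. By \eqref{eq:mrho},
\[
J\chi^2(\overline\QQ_+\|\overline\QQ_-)\le Cc_0Hn^{-2r}\varrho^2e^{-m}\le Cc_0 .
\]
Thus $\chi^2(\overline\PP_+\|\overline\PP_-)\le e^{Cc_0}-1$, and their total variation distance is at most $1/4$ for small $c_0$. Together with Step~1, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $N\ge3n/2$, the Poisson sample of Lemma~\ref{lem:tv} has at least $n$ points with probability tending to one. Apply $\widetilde\theta$ to $n$ of them, chosen at random, and use its sign as a test. Suppose that its error were below $c\,ab$ with probability at least $2/3$ throughout the model. By Lemma~\ref{lem:member}, the two error probabilities of the test would sum to at most $2/3+o(1)$. By Lemma~\ref{lem:tv}, they sum to at least $3/4-o(1)$. This contradiction proves the probability bound at the distance
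\[
c\,ab\ge c'\min\{H/n,\ (H/n)^{1/2}(nm/\varrho)^{-r}\}.
\]
The choice $m=\lceil\ell\rceil$ and $\varrho=1$ satisfies \eqref{eq:mrho} and gives the second term of $\psi_n$. The choice $m=1$ and $\varrho=(Hn^{-2r})^{-1/2}$ gives part (ii), because $(1-r)/2\ge1/4$.

It remains to obtain the term $n^{-1/2}$ in part (i). Take $X\sim U_0\otimes V$, $\pi^*=1/2$, and $Y\in\{-1,1\}$ with constant conditional mean $\pm n^{-1/2}/4$. These two distributions belong to the model. Indeed, in the kernel model, the calculation in Lemma~\ref{lem:member} bounds the source norm by $(2n)^rn^{-1/2}/4\le1$. The Kullback--Leibler divergence between the two samples is at most $3/16$. By Pinsker's inequality, their total variation distance is below $1/3$, and the two-point argument completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bradic et~al.(2019)]{BCNZ}
Bradic, J., Chernozhukov, V., Newey, W.~K. and Zhu, Y. (2019). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.

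\bibitem[Cai and Guo(2017)]{CG}
Cai, T.~T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. \emph{Annals of Statistics} 45, 615--646.

\bibitem[Chernozhukov et~al.(2018)]{DML}
Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} 21, C1--C68.

\bibitem[Engl et~al.(1996)]{EHN}
Engl, H.~W., Hanke, M. and Neubauer, A. (1996). \emph{Regularization of Inverse Problems}. Kluwer.

\bibitem[Han and Verd\'u(1993)]{HV}
Han, T.~S. and Verd\'u, S. (1993). Approximation theory of output statistics. \emph{IEEE Transactions on Information Theory} 39, 752--772.

\bibitem[He et~al.(2022)]{HMW}
He, X., Mao, X. and Wang, Z. (2022). Nonparametric augmented probability weighting with sparsity. arXiv preprint, September 2022.

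\bibitem[Hirshberg and Wager(2021)]{HW}
Hirshberg, D.~A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Annals of Statistics} 49, 3206--3227.

\bibitem[Hoeffding(1948)]{Hoe}
Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics} 19, 293--325.

\bibitem[Kong and Valiant(2018)]{KV}
Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. \emph{Advances in Neural Information Processing Systems} 31.

\bibitem[Last and Penrose(2017)]{LP}
Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.

\bibitem[McClean et~al.(2024)]{MBKW}
McClean, A., Balakrishnan, S., Kennedy, E.~H. and Wasserman, L. (2024). Double cross-fit doubly robust estimators: Beyond series regression. arXiv:2403.15175.

\bibitem[Mourtada and Rosasco(2022)]{MR}
Mourtada, J. and Rosasco, L. (2022). An elementary analysis of ridge regression with random design. \emph{Comptes Rendus Math\'ematique} 360, 1055--1063.

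\bibitem[Newey and Robins(2018)]{NR}
Newey, W.~K. and Robins, J.~M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

\bibitem[Robins et~al.(1994)]{RRZ}
Robins, J.~M., Rotnitzky, A. and Zhao, L.~P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association} 89, 846--866.

\bibitem[Robins et~al.(2009)]{RTLV}
Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics} 3, 1305--1321.

\bibitem[Wang and Shah(2020)]{WS}
Wang, Y. and Shah, R.~D. (2020). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. arXiv:2011.08661.

\bibitem[Wu and Yang(2019)]{WY}
Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics} 47, 857--883.

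\bibitem[Zeng et~al.(2024)]{ZBHK}
Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E.~H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

\end{thebibliography}

\end{document}
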